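# Counterfactual Identification Under Shape Constraints: Only Monotonicity Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity identifies counterfactual quantities that a causal diagram alone does not, the best known being the Local Average Treatment Effect (LATE). Maiti, Plecko, and Bareinboim built this assumption into general diagrams and proposed doing the same for convexity, concavity, and other shapes. We prove that, apart from restricting ties, these shapes have no point-identifying power beyond the monotonicity they imply. The result covers every acyclic diagram with hidden confounders, every collection of experiments, and nested and conditional queries, with identification required over all finite ranges. The constraints are specified by three axioms and include convexity, supermodularity, unimodality, and bounds on derivatives. Any query identified under them agrees, on all admissible units, with a query that stays identified when the constraints are relaxed to their implied monotonicity. For LATE, local mediation effects, and probabilities of causation, the query itself stays identified. Examples mark the limits of the result.

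## 1 Introduction

Questions about credit, blame, and discrimination compare one individual's outcomes under incompatible treatments. They belong to the third layer of the Pearl Causal Hierarchy (Bareinboim et al. 2022), and observations and experiments seldom settle them. When the diagram is the only assumption, identification algorithms find the exceptions (Tian and Pearl 2002; Correa, Lee, and Bareinboim 2021). Restricting the mechanisms creates more. Parametric models do this by imposing equations. Monotonicity does it with inequalities alone (Imbens and Angrist 1994).

Maiti, Plecko, and Bareinboim (2025) encode monotonicity by signs on edges, giving a *causal graph with monotonicity assumptions* (CGMA), and exploit it through a Simplification Rule and a Difference Rule. They place this work on a spectrum between non-parametric and linear models, and they close by proposing further shapes such as convexity. The underlying question is whether each shape has identification rules of its own.

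**Example 1** (Looking for a second Difference Rule)**.** *Let a dose $X\in\{0,1,2\}$ be randomized. If $Y$ increases with $X$, no unit has $Y_0>c\ge Y_1$, so*

$$P(Y_0\le c<Y_1)=P(Y_1>c)-P(Y_0>c).\tag{1}$$

*Convexity also removes a response pattern: no unit has $Y_1>c\ge\max(Y_0,Y_2)$. Restrictions on three or more potential outcomes can produce new formulas like Eq. 1, as Appendix C shows. One might expect convexity to produce them too, perhaps in a larger diagram with instruments and mediators.*

We show that it does not, in any diagram. Our contributions are the following.

(i) We define a general class of shape constraints (Def. 1) and extract the monotonicity each one implies (Lem. 1). For constraints that do not depend on measurement units, this monotonicity is a CGMA (Prop. 2).

(ii) We prove that identification under shape constraints reduces to identification under this monotonicity (Thm. 1). Convexity or supermodularity alone identifies only rewritings of non-parametrically identified queries (Cor. 3).

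(iii) We show that the standard counterfactual quantities need no rewriting (Thm. 2).

The proofs are in Appendix B.

**Preliminaries** We consider structural causal models (SCMs) over variables $\mathbf V$, with an acyclic diagram $G$ and a fixed topological order. Exogenous variables are independent, and two variables may share one only if a bidirected edge joins them. Mechanisms may ignore some arguments.

Let $\mathbf S=(S_V)$ be finite ranges. An *input* of $V$ is a value $p$ of its parents, and $V_p$ is the response to it. A *type* of $V$ is a map $f_V:S_{Pa(V)}\to S_V$, and a *unit* is a tuple $f=(f_V)$. An SCM induces a law on units (Balke and Pearl 1994). It is *positive* if its observational distribution is positive on $\prod_V S_V$. The *data* are the distributions $P(\mathbf V\mid do(\mathbf z))$, for all values $\mathbf z$ of the sets $\mathbf Z$ in a given collection $\mathbb Z$. Observational data correspond to $\mathbb Z=\{\emptyset\}$.

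A *query* is $\mathbb E[h\mid F]$, where the function $h$ and the event $F$ depend on finitely many, possibly nested, counterfactual variables. Computing these variables recursively *evaluates* each mechanism at finitely many inputs. The inputs of $V$ depend only on earlier mechanisms. Their coordinate for a parent $W$ is either an intervention constant or an output of the mechanism of $W$.

**Related Works** Concavity has been used to tighten bounds (Manski 1997; Kim 2014). The closest results on point identification give linear-algebraic criteria for a specified restriction in a fixed design. Heckman and Pinto (2018), Navjeevan, Pinto, and Santos (2023), and Goff (2024) treat instrumental variables. For an unconfounded treatment, Koch and Imai (2026) show that an expectation is identified exactly when its integrand is additive in the potential outcomes on the restricted support. We use this idea of additivity, and Goff's emphasis on additive functions with values in $\{0,1\}$, to determine what a whole class of restrictions can identify in all diagrams. Kaido and Ponomarev (2025) use pairwise compatibility of responses for a different purpose, model testing. Our coordinates for confounded models adapt those of Drton and Richardson (2008), and our perturbations along spanning trees follow Evans (2018).

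## 2 Shape Constraints and the Monotonicity They Imply

Each variable $V$ has an open interval $I_V$ and a known map $\tau_V$ from $I_V$ onto a set $\mathcal X_V\subseteq\mathbb R$. There are two kinds of variable.

- $V$ is *numerical* if $\tau_V$ is the identity.
- $V$ is *discrete* if $\tau_V$ is a non-constant, non-decreasing step function with finitely many values, each taken on an interval of positive length.

For each unit, the mechanism of $V$ is $\tau_V\circ g$ for some $g:\mathcal X_{Pa(V)}\to I_V$, and the shape is imposed on $g$. For a discrete variable, $g$ is a latent index, as in threshold models of selection (Vytlacil 2002). It may vary freely across units within the constraint.

**Definition 1** (Shape Constraint)**.** *A set $K$ of functions $\mathcal X_{Pa(V)}\to I_V$ is* regular *if:*

- *(R1) it is convex and contains every constant in $I_V$;*
- *(R2) it is closed under freezing a parent at a value, the result being viewed as a function of all parents;*
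- *(R3) for every finite set $L$ of inputs, the restriction $K|_L\subseteq\mathbb R^L$ has non-empty interior.*

*The* envelopes *of a set $K$ are, for inputs $p\ne q$,*

$$e_{pq}(a)=\sup\{g(q):g\in K,\ g(p)=a\}.$$

*A* shape constraint *is a set $K$ containing a regular set $K^0$ with the same envelopes. We write $O_L$ for the interior of $K^0|_L$.*

Axiom (R3) says that the constraint imposes no equations. The definition covers monotonicity, convexity, concavity, supermodularity, and bounds on the absolute values of derivatives. It covers any finite list of weak sign conditions on partial derivatives that some smooth function satisfies strictly, since adding small bumps to that function gives (R3). It also covers quasi-convexity and unimodality, with $K^0$ the convex or concave functions. For an unconstrained variable, $K$ contains all functions.

**Lemma 1** (Envelope Difference Rule)**.** *Every envelope is non-decreasing. Hence, for numerical $V$, any $c\in I_V$, and any event $E$,*

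$$P\big(E,\,V_p>c,\,V_q\le e_{pq}(c)\big)=P\big(E,\,V_q\le e_{pq}(c)\big)-P(E,\,V_p\le c).$$

The inequality $g(q)\le e_{pq}(g(p))$ is thus monotonicity after a known change of scale. We call it the monotonicity *implied* by $K$.

**Example 2** (Diminishing returns)**.** *Let output $Y_x$ be positive and concave in $x\in(0,\infty)$. For $p<q$, the envelopes are $e_{pq}(a)=aq/p$ and $e_{qp}(a)=a$. They say that output rises and average output falls. An experiment therefore identifies $P(Y_p/p>c\ge Y_q/q)$.*

From now on, $S_V\subseteq\mathcal X_V$ has at least two elements, and $S_V=\mathcal X_V$ for discrete $V$.

**Definition 2** (Monotone Relaxation)**.** *A type of $V$ is* admissible *if it is the restriction of $\tau_V\circ g$ for some $g\in K_V$. It is* relaxed *if it is admissible or equals $\tau_V\circ g$ for some $g:S_{Pa(V)}\to I_V$ with*

$$g(q)<e_{pq}(g(p))\qquad\text{for all }p\ne q.\tag{2}$$

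*A unit is admissible, or relaxed, if all its types are.*

Beyond its envelopes, $K$ affects the relaxation only through *ties*, the cases of equality in Eq. 2.

Call a constraint *unit-free* if $I_V=\mathbb R$ and $K^0$ is the restriction of a regular set of functions on $\mathbb R^{Pa(V)}$ that is invariant under increasing affine changes of the output and of each input. Sign conditions on derivatives, convexity, and unimodality are of this kind.

**Proposition 2** (Induced CGMA)**.** *A unit-free constraint determines signs on some of the edges into $V$, such that Eq. 2 means strict monotonicity along these edges. If $V$ is discrete, its relaxed types are exactly the types allowed by the resulting CGMA.*

We write $p\preceq q$ if $p$ and $q$ agree on unsigned parents and $q$ is at least as large as $p$ in the direction of each sign.

## 3 Reducing Arbitrary Counterfactual Quantities to Monotonicity

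We assume throughout that $F$ holds for some choice of $g_V^*\in K_V$ with the following property. For each numerical $V$, the restriction of $g_V^*$ to the set $L$ of inputs evaluated by $F$ is constant or lies in $O_L$. This excludes conditioning events that force a non-constant mechanism onto the boundary of its constraint.

For a possible event $F$, the assumption is automatic if $F$ is the sure event, if $F$ is factual evidence, or if all variables are discrete. Under unit-free constraints it is also automatic for two-world events such as being a complier. Ranges are required to contain the query's intervention constants and these finitely many values of the numerical $g_V^*$.

**Definition 3** (Identifiability)**.** *On ranges $\mathbf S$, a query is* identifiable for a class of units *if it has the same value in any two positive SCMs with diagram $G$, units in that class, $P(F)>0$, and the same data. It is* identifiable under the constraints *if it is identifiable for admissible units on all ranges. Queries $\mathbb E[h\mid F]$ and $\mathbb E[h'\mid F']$ are* equivalent *on $\mathbf S$ if $h=h'$ and $1_F=1_{F'}$ on all admissible units.*

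**Theorem 1** (Reduction to Monotonicity)**.** *Let the diagram, the collection $\mathbb Z$, and the shape constraints be arbitrary. A query $\mathbb E[h\mid F]$ is identifiable under the constraints if and only if, on every choice of ranges, it is equivalent to a query $\mathbb E[h'\mid F']$ that is identifiable for relaxed units. If $h$ is an indicator, $h'$ can be taken to be one. If $F$ is the sure event, $F'$ can be taken to be the sure event.*

Thus a formula justified by shape constraints remains a valid formula for a counterfactual probability, or a subpopulation mean, under the relaxation. Equivalence is needed in the statement because a constraint can make an event impossible, as in Example 1.

**Corollary 3.** *Suppose the constraints are unit-free.*

1. *If all variables are discrete, a query is identifiable under the constraints exactly when it is equivalent to one identifiable in the induced CGMA.*
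2. *If no edge is signed, as with convexity, concavity, unimodality, or supermodularity alone, a query is identifiable exactly when, on all ranges, it is equivalent to one identifiable with no constraints.*
3. *Let $P(E)$ be identifiable and $V$ be discrete, and fix admissible types for the other variables. The admissible types of $V$ for which $E$ holds form a disjoint union of sets $\{V_p\le c,\ V_q>c'\}$ with $p\preceq q$ and $-\infty\le c'\le c\le\infty$.*

Part 3 says that, at such a mechanism, every identified event is built from differences of nested threshold events, as in Eq. 1.

### 3.1 Local Effects and Post-Treatment Conditioning

A query has *order $k$* if, whatever the mechanisms are, it evaluates each of them at no more than $k$ distinct inputs. Conditional interventional probabilities have order 1. The following have order 2 in every diagram:

- the probabilities of necessity and sufficiency;
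- effects of a binary treatment given post-treatment variables;
- LATE and the local natural direct and indirect effects, with a binary pre-treatment instrument.

For the last item, descendants of the treatment are evaluated in at most two scenarios. The other variables are evaluated under $z_0$, under $z_1$, or in the factual world, which coincides with one of those two.

**Theorem 2** (No Rewriting)**.** *Suppose a query is identifiable under the constraints. Then, on all ranges:*

1. *If it has order 1, it is identifiable with no constraints.*
2. *If it has order 2, it is identifiable for relaxed units.*
3. *If it has order 2, the constraints are unit-free, and $P(F)$ is also identifiable under them, it is identifiable in the induced CGMA, with all ties allowed.*

The converses are immediate, since each class contains the admissible units.

### 3.2 Why Pairs Suffice

The proof of Thm. 1 has two parts. First, an experiment sees each mechanism at one input per unit. We show that, after an independent part of $F$ is cancelled, identifiability forces $h1_F$ and $1_F$ to be additive in the values of each mechanism. Second, a function $\psi$ is an indicator exactly when $\psi^2=\psi$. For additive $\psi$, each term of this equation involves at most two inputs. The next lemma shows that such equations cannot distinguish a constraint from its relaxation.

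**Lemma 4** (Pairwise Representation)**.** *Let $L$ be a finite set of at least two inputs, and let $g:L\to I_V$ satisfy Eq. 2. There is a finitely supported signed measure $\nu$ on $K^0$ such that, for all $p,q\in L$, the image of $\nu$ under $k\mapsto(k(p),k(q))$ is the point mass at $(g(p),g(q))$.*

## 4 Conclusions

Among the constraints of Def. 1, monotonicity is the source of all point identification, up to ties. For unit-free constraints on discrete variables, the signed diagrams of Maiti, Plecko, and Bareinboim already carry all the identifying information.

Our conclusions concern SCMs with finite ranges. They reduce the identification problem to the monotone case and do not supply an algorithm for that case. They do not cover bounds, which convexity can tighten, or assumptions that link different units, such as rank invariance.

## A Background and Previous Results

A non-empty set of variables is *connected* if it is connected by the bidirected edges within it. The *c-components* of a set are its maximal connected subsets. A *sink* of a set is a member with no child in the set.

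Fix finite sets $R_V$ of types. Let $\mathcal E_V$ be the space of signed measures on $R_V$, and $\mathcal E_V^0$ the subspace of total mass zero. For $\mathbf T\subseteq\mathbf V$, write $\mathcal E_{\mathbf T}$ and $\mathcal E^0_{\mathbf T}$ for their tensor products over $V\in\mathbf T$. We write $m(\phi)$ for the integral of $\phi$ against $m$. Define linear maps into functions of a full assignment $x$ by

$$\Gamma_Vm(x)=m\{f:f(x_{Pa(V)})=x_V\},\qquad \Gamma_{\mathbf T}\Big(\bigotimes_{V\in\mathbf T}m_V\Big)=\prod_{V\in\mathbf T}\Gamma_Vm_V .$$

A *formal model* is a $P\in\mathcal E_{\mathbf V}$ of mass one whose marginal $P_{\mathbf T}$, for every $\mathbf T$, is the product of its marginals on the c-components of $\mathbf T$. The law of an SCM is a formal model.

The *c-factors* are $Q[\mathbf T]=\Gamma_{\mathbf T}P_{\mathbf T}$. They factorize over c-components, and

$$\textstyle\sum_{x_V}Q[\mathbf T]=Q[\mathbf T\setminus V]\qquad\text{for every sink }V\text{ of }\mathbf T.\tag{3}$$

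The data of an SCM are the factors $Q[\mathbf V\setminus\mathbf Z]$, $\mathbf Z\in\mathbb Z$. Let $\mathcal I$ be the smallest family that contains these sets $\mathbf V\setminus\mathbf Z$ and is closed under deleting a sink and taking a c-component. Two formal models are *matched* if they have the same $Q[\mathbf T]$ for all $\mathbf T\in\mathcal I$. It suffices to check connected $\mathbf T$.

**Lemma 5** (Tian and Pearl 2002)**.** *Two positive SCMs have the same data if and only if they are matched.*

Indeed, by Eq. 3, $Q[\mathbf T]$ determines $Q[\mathbf T_i]$ for each initial segment $\mathbf T_i$ of $\mathbf T$. The factor of a c-component is the product of the ratios $Q[\mathbf T_i]/Q[\mathbf T_{i-1}]$ over its members. The denominators are at least $Q[\mathbf V]>0$.

## B Proofs

### B.1 Proof of Lem. 1

The set $\Omega=K^0|_{\{p,q\}}$ is convex and contains the diagonal. Let $(a,b)\in\Omega$ and $a<a'\in I_V$. If $b\le a'$, then $e_{pq}(a')\ge a'\ge b$. Otherwise $(a',b)$ lies on the segment from $(a,b)$ to $(b,b)$, and again $e_{pq}(a')\ge b$. So $e_{pq}$ is non-decreasing. Consequently $V_p\le c$ implies $V_q\le e_{pq}(c)$, which gives the formula. □

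### B.2 Proof of Prop. 2

Work with the invariant regular set on $\mathbb R^{Pa(V)}$. Its differences $g(q)-g(p)$ form a convex cone in $\mathbb R$, which is not $\{0\}$ by (R3). Constants can be added freely. Hence its restriction to $\{p,q\}$ is the plane or a closed half-plane bounded by the diagonal.

Define $p\preceq q$ if $g(p)\le g(q)$ for all members $g$. Define $\preceq_W$ in the same way, using the members that depend only on the parent $W$. Then $p\preceq q$ implies $p_W\preceq_Wq_W$ for every $W$. The converse follows from (R2), by changing one coordinate at a time. By affine invariance and (R3), $\preceq_W$ is $\le$, $\ge$, or equality. Give $W\to V$ the sign $\sigma_W=+1$, $-1$, or $0$ (unsigned) accordingly.

Now $e_{pq}(a)=a$ if $q\preceq p$, and $e_{pq}=\infty$ otherwise. This proves the first claim and shows that relaxed types are weakly monotone. Conversely, let $V$ be discrete and $f$ weakly monotone. Choose $c_y$ in the interior of $\tau_V^{-1}(y)$. For small $\epsilon>0$, the function $g(p)=c_{f(p)}+\epsilon\sum_W\sigma_Wp_W$ satisfies Eq. 2 and $f=\tau_V\circ g$. □

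### B.3 Proof of Lem. 4

Linear maps commute with relative interiors of convex sets (Rockafellar 1970, Thm. 6.6). Hence $O_L$ projects onto $O_{L'}$ for $L'\subseteq L$, and onto $I_V$ in each coordinate.

A *move at $p$ from $y$ to $y'$* is a pair of functions that agree off $p$ and take the values $y$ and $y'$ at $p$. A *chain* from $y_0$ to $y_n$ consists of moves at $p$ from $y_{j-1}$ to $y_j$, for $j=1,\dots,n$. Different moves may use unrelated functions.

**Lemma 6.** *Let $L$ be finite, $p\in L$, and $y,y'\in I_V$. Let $\Delta$ be a finite set containing neither $y$ nor $y'$. There is a chain at $p$ from $y$ to $y'$ whose functions lie in $O_L$ and take no value in $\Delta$.*

*Proof.* Every point of $I_V$ lies in the $p$-side of an open box contained in $O_L$. Finitely many such sides cover the interval between $y$ and $y'$. Choose the intermediate values in their overlaps, and the remaining coordinates in the boxes, all outside $\Delta$. □

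We now prove Lem. 4. First, $(a,b)=(g(p),g(q))$ lies in $O_{\{p,q\}}$. By symmetry assume $a\le b$. Eq. 2 gives $b'>b$ with $(a,b')\in K^0|_{\{p,q\}}$.

- If $a<b$, the point is interior to the triangle with vertices $(a,b')$, $(a-\epsilon,a-\epsilon)$, $(a+\epsilon,a+\epsilon)$.
- If $a=b$, Eq. 2 also gives a point $(a',a)$ with $a'>a$. Use the triangle $(a,b')$, $(a',a)$, $(a-\epsilon,a-\epsilon)$.

By linear duality, it now suffices to show that if

$$\Theta(k)=\sum_{\{p,q\}\subseteq L}\theta_{pq}(k(p),k(q))$$

vanishes on $O_L$, then $\Theta(g)=0$. Here the $\theta_{pq}$ are arbitrary real functions.

Every point of $O_{\{p,q\}}$ lies in the projection of an open box in $O_L$. The mixed second difference of $\Theta$ in the coordinates $p,q$ equals that of $\theta_{pq}$. So the latter vanishes on small rectangles. By subdivision, it vanishes on every closed rectangle in $O_{\{p,q\}}$.

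By convexity, the difference $\theta_{pq}(a',b)-\theta_{pq}(a,b)$ is therefore the same for all $b$ with both points in $O_{\{p,q\}}$. These differences are defined for nearby $a,a'$ and are additive under subdivision. Summing them along fine partitions gives a function $\alpha$ on $I_V$ with these increments. Then $\theta_{pq}(a,b)-\alpha(a)$ depends only on $b$ throughout $O_{\{p,q\}}$.

It follows that $\Theta(k)=\sum_p\gamma_p(k(p))$, with the same functions $\gamma_p$, both on $O_L$ and at $g$. Since this sum vanishes on $O_L$, Lem. 6 shows that every $\gamma_p$ is constant. Hence $\Theta(g)=0$. □

### B.4 Two Lemmas for Thm. 1

The measure in Lem. 4 uses values outside the given ranges, so the ranges must be enlarged. Care is needed, because a constraint can force equalities at the ends of a finite range.

**Lemma 7** (Padding)**.** *Let $L$ be a finite product set of inputs of $V$, with at least two values of each parent. Let $T\subseteq\mathcal X_V$ be finite, with $T=\mathcal X_V$ if $V$ is discrete. There are a finite range $S^+\supseteq T$ and a set $R_V$ of admissible types $L\to S^+$, containing all constants and all admissible types with values in $T$, such that:*

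- *(P1) at every input, any two values in $T$ are joined by a chain of moves in $R_V$;*
- *(P2) for each parent $W$, the space $\Gamma_V\mathcal E_V^0$ is spanned by those of its members that vanish on some slice $\{x_W=a\}$.*

*Proof.* For a parent $W$, write $f\sim f'$ if $\Gamma_V(\delta_f-\delta_{f'})$ lies in the span described in (P2). We must show that all types in $R_V$ are equivalent. Types that agree on a slice of $W$ are equivalent, and this includes the two types of any move. If the values of $f$ and $f'$ are joined by chains at every input, then $\Gamma_V(\delta_f-\delta_{f'})$ is the sum of the corresponding differences over all these moves. So $f\sim f'$ in that case too.

If $V$ is discrete, take all admissible types. Lem. 6, composed with $\tau_V$, gives (P1), and (P2) follows. If $V$ has no parents, take $S^+=T$.

Otherwise, translate so that $0\in I_V$, and choose a compact interval $J\subset I_V$ with $T$ in its interior. Choose a rational $g_0\in O_L$ and $\eta>0$ such that $g_0$ has values in $\eta\mathbb Z$ and $g_0+z1_p\in O_L$ for all $p\in L$ and $z\in[0,\eta]$. (In this proof, $\mathbb Z$ denotes the integers.) For each parent $W$, freezing the other parents in $g_0$ or in some $g_0+\eta1_p$ gives a non-constant $k_W\in K^0|_L$. It depends only on $W$ and has values in $\eta\mathbb Z$.

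Let $\mathcal G$ consist of the functions

$$\epsilon\Big(\eta j+g_1+\sum_{W\in\mathbf W}k_W\Big),\qquad j\in\mathbb Z,\quad \mathbf W\subseteq Pa(V),$$

where $g_1$ comes from some $g_0+z1_p$, $z\in[0,\eta]$, by freezing a set of parents that includes $\mathbf W$. Their oscillations are bounded by some $\omega=O(\epsilon)$. Let $J_0$ be $J$ with length $\omega$ removed at each end. Take $\epsilon$ so small that:

- $T\subseteq J_0$, and $J_0$ has length at least $2\omega$;
- every $J$-valued member of $\mathcal G$ lies in $K^0|_L$.

The second requirement holds for small $\epsilon$ by (R1). Such a member is a convex combination of $g_1$, the $k_W$, and a constant within $O(\epsilon)$ of $J$.

Put $\Lambda=(T\cup\{0\})+\epsilon\eta\mathbb Z$ and $S^+=\Lambda\cap J$. Let $R_V$ consist of the $S^+$-valued members of $\mathcal G$ and the admissible $T$-valued types. Freezing all parents gives every constant. Consecutive points of $\Lambda\cap J_0$ lie in one closed cell of the lattice $\epsilon\eta\mathbb Z$. They are therefore joined by a move $\epsilon(\eta j+g_0+z1_p)$, $\epsilon(\eta j+g_0+z'1_p)$ in $R_V$. This proves (P1), and shows that all $J_0$-valued types in $R_V$ are equivalent.

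Now let $f\in R_V\cap\mathcal G$. Freezing $W$ gives an equivalent type, so assume that $W$ is frozen and $W\notin\mathbf W$. Suppose $f$ has a value above $J_0$. Consider

$$f,\qquad f+\epsilon(k_W-\max k_W),\qquad f-\epsilon(\max k_W-\min k_W).$$

All three lie in $R_V$, since the shift is at most $\omega$ and their values stay above $\min J_0$. Consecutive ones agree on a slice of $W$. Repeating this step reaches an equivalent $J_0$-valued type. Values below $J_0$ are treated symmetrically. This proves (P2). □

Let $\mu_V$ be the uniform distribution on $R_V$. For a vector $t=(t_{\mathbf C})$, with one block $t_{\mathbf C}\in\mathcal E^0_{\mathbf C}$ for each connected set $\mathbf C$, define

$$P_t=\sum_{\mathbf T\subseteq\mathbf V}\ \Big(\bigotimes_{\mathbf C\text{ c-component of }\mathbf T}t_{\mathbf C}\Big)\otimes\Big(\bigotimes_{V\notin\mathbf T}\mu_V\Big).\tag{4}$$

**Lemma 8** (Transfer)**.** *Suppose each $R_V$ contains the constants and satisfies (P2).*

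1. *The map $t\mapsto P_t$ is a bijection onto the formal models, and $t_{\mathbf C}$ depends only on the marginal on $\mathbf C$.*
2. *For $t$ near $0$, $P_t$ is the law of a positive SCM with diagram $G$ and full support on $\prod_VR_V$.*
3. *A polynomial in $(t,t')$ that vanishes on all matched pairs near $(0,0)$ vanishes on all matched pairs.*

*Proof.* **Part 1.** Put $\Pi_Vm=m-m(1)\mu_V$. The splittings $\mathcal E_V=\mathbb R\mu_V\oplus\mathcal E_V^0$ expand any $P$ uniquely as $\sum_{\mathbf T}t_{\mathbf T}\otimes\bigotimes_{V\notin\mathbf T}\mu_V$, where

$$t_{\mathbf T}=\Big(\bigotimes_{V\in\mathbf T}\Pi_V\Big)P_{\mathbf T}.\tag{5}$$

A marginal retains exactly the terms indexed by its subsets. So all marginals factorize over c-components if and only if all $t_{\mathbf T}$ do.

**Part 2.** Choose a basis of each $\mathcal E^0_{\mathbf C}$ consisting of tensors $b=\bigotimes_{V\in\mathbf C}m_{b,V}$, and write $\mathbf C_b=\mathbf C$. For each $b$, take a bidirected spanning tree of $\mathbf C_b$ and attach fresh independent uniform signs to its edges. Let $\sigma_{b,V}$ be the product of the signs on the tree edges at $V$.

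Given small numbers $s_b$, choose small $c_{b,V}$ with $\prod_{V\in\mathbf C_b}c_{b,V}=s_b$. Conditionally on the signs, draw the types independently from the positive distributions

$$\mu_V+\sum_{b:\,V\in\mathbf C_b}c_{b,V}\,\sigma_{b,V}\,m_{b,V}.$$

This is an SCM with diagram $G$ and full support. It is positive because constant types are present.

Expand the product of these distributions and average over the signs. A term survives only if each $b$ is selected by all of $\mathbf C_b$ or by none of it. Hence $t_{\mathbf C}=\sum_{b:\mathbf C_b=\mathbf C}s_bb$ plus higher-degree polynomial terms in $s$. The inverse function theorem gives the claim.

**Part 3.** We first show:

(∗) If $d=\Gamma_{\mathbf C}m$ and $\sum_{x_V}d=0$ for every sink $V$ of $\mathbf C$, then $d\in\Gamma_{\mathbf C}\mathcal E^0_{\mathbf C}$.

Applying $\Pi_V$ to $m$ at a sink changes $d$ by $-\Gamma_V\mu_V\cdot\sum_{x_V}d=0$. So we may write $m$ as a sum of product tensors whose factors at sinks have mass zero.

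Treat the other variables in reverse topological order. Such a variable $W$ has a child $V\in\mathbf C$ whose factor $m_V$ already has mass zero. By (P2), after splitting each term we may assume that $\Gamma_Vm_V$ vanishes on a slice $\{x_W=a\}$. Replace $m_W$ by $m_W-m_W(1)\delta_a$, where $\delta_a$ is the point mass at the constant type $a$. The image of the term is unchanged, because $\Gamma_W\delta_a=1\{x_W=a\}$. This proves (∗).

Let $(t,t')$ be matched. We construct a polynomial path $r(s)$ with $r(0)=0$ and $r(1)=t'$, such that $(st,r(s))$ is matched for every $s$. Proceed by induction on $|\mathbf C|$. If $\mathbf C\notin\mathcal I$, put $r_{\mathbf C}(s)=st'_{\mathbf C}$.

If $\mathbf C\in\mathcal I$, compute a provisional $Q[\mathbf C]$ from the block $st'_{\mathbf C}$ and the smaller blocks of $r(s)$. Let $d(s)$ be the factor $Q[\mathbf C]$ of $P_{st}$ minus this provisional one. For a sink $V$, the c-components of $\mathbf C\setminus V$ are smaller members of $\mathcal I$. By Eq. 3 and induction, $d(s)$ satisfies the hypothesis of (∗). Put

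$$r_{\mathbf C}(s)=st'_{\mathbf C}+\rho(d(s)),$$

where $\rho:\Gamma_{\mathbf C}\mathcal E^0_{\mathbf C}\to\mathcal E^0_{\mathbf C}$ is a fixed linear right inverse of $\Gamma_{\mathbf C}$. The two factors now agree. Also $d(0)=d(1)=0$ by induction, so the endpoints are as required.

Along this path the given polynomial vanishes for small $s$. Therefore it vanishes at $s=1$. □

### B.5 Proof of Thm. 1

Admissible units are relaxed, which gives the "if" direction. For the converse, fix $\mathbf S$. Put $L_V=S_{Pa(V)}$, $\phi=h1_F$, and $\psi=1_F$.

**Step 1: Enlarging the ranges.** In topological order, we construct ranges $S_V^+\supseteq S_V$, type sets $R_V$, and maps $\pi:S_V^+\to S_V$ that fix $S_V$. When $V$ is reached, $L_V^+=S^+_{Pa(V)}$ is known. Choose the following objects, using finitely many functions on $L_V^+$ of the form $\tau_V\circ g$ with $g\in K_V$.

- (a) For every type $f$ on $\mathbf S$, choose a signed measure $\lambda_V(f)$ whose law at each $p\in L_V^+$ is the point mass at $f(\pi p)$. To obtain it, start from a constant in $S_V$ and add the differences of point masses along one chain for each $p$. If $V$ is numerical, use Lem. 6 to choose two versions that have no value outside $S_V$ in common.
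- (b) For every relaxed type $f$ on $\mathbf S$, choose a signed measure $\nu_V(f)$ whose law at any $p,q\in L_V$ is the point mass at $(f(p),f(q))$. If $f$ is admissible, take the point mass at an admissible extension $\hat f$. Otherwise use Lem. 4.
- (c) Choose $f_V^*$ agreeing with $\tau_V\circ g_V^*$ at the inputs evaluated by $F$. If $V$ is numerical, again choose two versions with no common value outside $S_V$. In the constant case, use the constant twice. In the interior case, extend to a point of $O_{L_V^+}$ and perturb the other coordinates. Every combination of versions gives a unit $f^*\in F$.
- (d) For any two inputs in $L_V$, and any two values in $S_V$ that the constraint allows there jointly, choose one function taking those values. These are used only for Thm. 2.

Let $T_V$ consist of $S_V$ and all values of these functions. Lem. 7 gives $S_V^+$ and $R_V$. Choose any $\pi$ as above. Formal models below live on $R=\prod_VR_V$.

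**Step 2: Cancelling an independent part of $F$.** Consider the polynomials $N(t)=P_t(\phi)$ and $D(t)=P_t(\psi)$. We have $D(0)>0$, because $f^*\in R$. Write $N=N_1H$ and $D=D_1H$ with $N_1,D_1$ coprime. If $N=0$, take $H=D$.

By Eq. 4, each monomial of $N$ or $D$ is a product of coordinates from blocks that are disjoint and not joined by bidirected edges. In particular, $N$ and $D$ have total degree at most one in the blocks containing any given variable. Degrees add under multiplication. So $H$ involves no variable of $\mathbf V$ that $N_1$ or $D_1$ involves, and no monomials cancel in $N_1H$ or $D_1H$.

Let $\mathbf B$ be the set of variables involved in $H$. Let $\mathbf A$ be the set of variables neither in $\mathbf B$ nor joined to it by a bidirected edge. By the preceding paragraph, $N_1$ and $D_1$ involve only $\mathbf A$.

Scale $H$ to equal $1$ at one point mass $\delta_{f^*}$. Evaluating the factorizations at point masses gives, on $R$,

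$$\phi(f)=\phi_1(f_{\mathbf A})\chi(f_{\mathbf B}),\qquad \psi(f)=\psi_1(f_{\mathbf A})\chi(f_{\mathbf B}).\tag{6}$$

Since $\psi_1(f^*_{\mathbf A})=1$, the function $\chi$ has values in $\{0,1\}$, and it equals $1$ on $F$. Thus $\phi_1$ and $\psi_1$ are obtained from $\phi$ and $\psi$ by fixing the types outside $\mathbf A$ at any version of $f^*$. Evaluating instead at the formal model $P_{\mathbf A}\otimes\delta_{f^*_{\mathbf V\setminus\mathbf A}}$ shows that $N_1(t)=P_t(\phi_1)$ and $D_1(t)=P_t(\psi_1)$.

By Lem. 8(2), matched pairs near $0$ are positive, admissible SCMs on $\mathbf S^+$ with $P(F)>0$ and the same data. By identifiability, $N_1(t)D_1(t')=N_1(t')D_1(t)$ for these pairs. Lem. 8(3) then gives

$$P(\phi_1)P'(\psi_1)=P'(\phi_1)P(\psi_1)\quad\text{for all matched formal models }P,P'.\tag{7}$$

**Step 3: Additivity.** Fix $V$, and note that $\ker\Gamma_V\subseteq\mathcal E^0_V$. Let $v$ have blocks in $\ker\Gamma_V\otimes\mathcal E^0_{\mathbf C\setminus V}$ for $\mathbf C\ni V$, and zero blocks otherwise. Then $t$ and $t+sv$ are matched for all $t$ and $s$.

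Differentiating Eq. 7 gives $N_1\partial_vD_1=D_1\partial_vN_1$. By coprimality, $D_1$ divides $\partial_vD_1$. Comparing degrees gives $\partial_vD_1=0$, and hence $\partial_vN_1=0$.

For $m\in\ker\Gamma_V$, Eq. 5 shows that the coordinates of the product models $\delta_f$ and $(\delta_{f_V}+m)\otimes\delta_{f_{\mathbf V\setminus V}}$ differ by such a $v$. So, with the other types fixed, $\phi_1$ and $\psi_1$ integrate to zero against $\ker\Gamma_V$. Equivalently, as functions of $k\in R_V$, each has the form

$$\textstyle\sum_{p\in L_V^+}\alpha_p(k(p)).\tag{8}$$

**Step 4: The added inputs play no role.** Let $V\in\mathbf A$. Integrate $\phi_1$ against $\lambda_W(f_W)$ for every earlier $W\in\mathbf A$, where the $f_W$ are any types on $\mathbf S$. Fix types in $R_W$ for the later $W\in\mathbf A$. Call the resulting function $\xi(k)$, for $k\in R_V$. It has the form of Eq. 8. We claim that the $\alpha_p$ can be chosen so that

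$$\xi(k)=\textstyle\sum_{p\in L_V}\alpha_p(k(p))\qquad\text{whenever $k$ has values in }T_V.\tag{9}$$

Let $p\in L_V^+\setminus L_V$. Then $p_W\notin S_W$ for some numerical parent $W$.

- If $W\in\mathbf A$, use a version of $\lambda_W(f_W)$ that omits the value $p_W$. By Step 3 at $W$, this does not change $\xi$.
- If $W\notin\mathbf A$, use a version of $f_W^*$ that omits it. By Step 2, this does not change $\xi$.

Now $\xi(k)$ is a linear combination of values of $\phi$ at units for which $V$ is never evaluated at $p$. Moves at $p$ therefore leave $\xi$ unchanged. By (P1), $\alpha_p$ is constant on $T_V$, and the constant can be absorbed into another term. This proves Eq. 9. The same argument applies to $\psi_1$.

**Step 5: Extending the query.** For any unit $f$ on $\mathbf S$, define

$$\Phi(f)=\Big(\bigotimes_{V\in\mathbf A}\lambda_V(f_V)\Big)(\phi_1),\qquad \Psi(f)=\Big(\bigotimes_{V\in\mathbf A}\lambda_V(f_V)\Big)(\psi_1).$$

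These functions depend only on $f_{\mathbf A}$ and, by Step 3, are additive in the values of each type. They have three further properties.

*(i) For relaxed $f$, all the $\lambda_V$ may be replaced by $\nu_V$.* Start from the $\nu_V$ and change them to $\lambda_V$ one at a time, in topological order. Both measures are supported on $T_V$-valued types and have the same law at each input in $L_V$. By Eq. 9, no step changes the integral.

*(ii) On relaxed units, $\Psi^2=\Psi$ and $\Phi\Psi=\Phi$. If $h$ is an indicator, then $\Phi^2=\Phi$.* Each identity says $\kappa(\Phi,\Psi)=0$ for a quadratic polynomial $\kappa$, and $\kappa(\phi_1,\psi_1)=0$ on $R$. Integrate out the variables of $\mathbf A$ in topological order. Suppose that, just before $V$, the two partial integrals satisfy $\kappa(\xi,\zeta)=0$ for all remaining types.

By Eq. 9, $\xi(k)=\sum_{p\in L_V}\alpha_p(k(p))$ and $\zeta(k)=\sum_{p\in L_V}\beta_p(k(p))$ on the support of $\nu_V(f_V)$. There, $\kappa(\xi,\zeta)$ is a sum of functions of at most two values of $k$. Integrating it against $\nu_V(f_V)$ gives

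$$\kappa\Big(\sum_{p\in L_V}\alpha_p(f_V(p)),\ \sum_{p\in L_V}\beta_p(f_V(p))\Big)=0.$$

The two arguments are the integrals of $\xi$ and $\zeta$ against $\lambda_V(f_V)$. This completes the induction.

*(iii) Any two positive SCMs on $\mathbf S$ with the same data, constrained or not, satisfy $\mathbb E\Phi\cdot\mathbb E'\Psi=\mathbb E'\Phi\cdot\mathbb E\Psi$.* Lift a law $P$ to $\sum_fP(f)\bigotimes_V\lambda_V(f_V)$. Each $\lambda_V(f_V)$ has mass one, so the lift is a formal model. Its c-factor for $\mathbf T$ at $x$ is $1\{x_{\mathbf T}\in S_{\mathbf T}\}\,Q[\mathbf T](\pi x)$. By Lem. 5 the two lifts are matched, and Eq. 7 applies.

**Step 6: Conclusion.** Put $\chi'(f_{\mathbf B})=\chi(\hat f_{\mathbf B})$ if all types in $f_{\mathbf B}$ are admissible, and $\chi'=1$ otherwise. On relaxed units, let

$$F'=\{\Psi=1,\ \chi'=1\},\qquad h'=\Phi\text{ on }F',\qquad h'=h\text{ off }F'.$$

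For admissible $f$, the query has the same value at $f$ and $\hat f$. By (i) and Eq. 6, the two queries are therefore equivalent. By (ii), $1_{F'}=\Psi\chi'$ and $h'1_{F'}=\Phi\chi'$, and $h'$ is an indicator if $h$ is.

No bidirected edge joins $\mathbf A$ to $\mathbf B$, so $f_{\mathbf A}$ and $f_{\mathbf B}$ are independent in every SCM. Whenever $P(F')>0$,

$$\mathbb E[h'\mid F']=\mathbb E\Phi\,/\,\mathbb E\Psi,$$

which is identifiable by (iii). Finally, if $F$ is the sure event, then $D=1$, $\mathbf B=\emptyset$, $\mathbf A=\mathbf V$, and $\Psi=1$. So $F'$ is the sure event. □

### B.6 Proof of Cor. 3

Parts 1 and 2 follow from Thm. 1 and Prop. 2.

For part 3, $\Phi$ extends $1_E$ and is additive and $\{0,1\}$-valued on all monotone types of $V$. Write it as $w_0+\sum w_{p,c}1\{V_p>c\}$, where $c$ runs over the non-maximal values of $V$. Order the indices by $(p,c)\le(q,c')$ if $p\preceq q$ and $c'\le c$. Monotone types correspond exactly to upward-closed sets of indices.

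Let $i$ and $j$ be incomparable. The indices strictly above $i$ or strictly above $j$ form an upward-closed set, and it stays so when $i$, $j$, or both are added. The four resulting values lie in $\{0,1\}$, which forces $w_iw_j=0$. So the indices of non-zero weight form a chain, and their threshold events are nested. The event $E$ is a union of the cells they cut out, and each cell has the stated form. □

### B.7 Proof of Thm. 2

We keep the notation of B.5.

**Parts 1 and 2.** Let the query have order 2 and let $f$ be relaxed. In $\phi(f)$, replace the types $f_V$ by the measures $\nu_V(f_V)$, from the last variable to the first. When $V$ is replaced, the earlier types still have values in $\mathbf S$. So $V$ is evaluated at no more than two inputs, all in $L_V$, and the replacement changes nothing. The same holds for $\psi$.

By Eq. 6 and (i), $\phi=\Phi\chi''$ and $\psi=\Psi\chi''$, where $\chi''=(\bigotimes_{V\in\mathbf B}\nu_V(f_V))(\chi)$ depends only on $f_{\mathbf B}$. Independence gives $\mathbb E[h\mid F]=\mathbb E\Phi/\mathbb E\Psi$, and (iii) proves part 2. For order 1, the same argument applies to every unit, with $\lambda_V$ in place of $\nu_V$.

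**Part 3.** Both $\mathbb E\phi$ and $\mathbb E\psi$ are identifiable, so it suffices to treat an unconditional query. Then $\mathbf A=\mathbf V$ and $\phi_1=\phi$. Let $f$ be weakly monotone. We show by induction that replacing its first $i$ types by the measures $\lambda$ leaves $\phi$ unchanged, for every choice of later types in $R$.

Let $V$ be the next variable. By the induction hypothesis, the function $\xi(k)$ of Step 4 is the value of $\phi$ with the earlier types taken from $f$. It therefore depends only on $k(p)$ and $k(q)$, for two inputs $p,q\in L_V$. By (P1), all its other additive terms are constant on $T_V$.

By B.2, a unit-free constraint allows any pair of values that respects $\preceq$. So (d) supplies a $T_V$-valued $k$ that agrees with $f_V$ at $p$ and $q$. The value of $\phi$ at $f_V$ is then $\xi(k)=\lambda_V(f_V)(\xi)$, which completes the induction. Thus $\phi=\Phi$ on all units of the CGMA, and (iii) applies with $\Psi=1$. □

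## C Discussion and Further Examples

In these examples the treatments are randomized and $Y$ is the only other variable. An identified probability must then have an additive indicator (Koch and Imai 2026). In the last three examples, an additive function is determined by its values on the admissible types (on large enough ranges, in the last one). A value outside $\{0,1\}$ therefore rules out every equivalent identified event.

**Equations identify more.** Affine mechanisms satisfy (R1) and (R2), and their envelopes are infinite, but they violate (R3). They identify the order-2 query

$$\mathbb E(Y_1-Y_0)^2=\tfrac12\,\mathbb E\big(Y_0^2-2Y_1^2+Y_2^2\big),$$

which is not identifiable without constraints.

**Convexity of the set matters.** Let binary $Y$ be monotone in $X\in\{0,1,2\}$, in a direction that varies across units. The envelopes are infinite. Yet $Y_0-Y_1+Y_2$ is an indicator on admissible types, so it defines an identified event. It equals $2$ at the type $(1,0,1)$.

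**For discrete variables, the shape must be placed on the index.** Let the recorded binary value $Y$ itself be increasing and supermodular in two binary treatments. The interaction contrast $Y_{11}-Y_{10}-Y_{01}+Y_{00}$, familiar from the study of synergy (VanderWeele and Robins 2007), is then the indicator that both treatments are needed. It equals $-1$ on the monotone type for which either treatment suffices.

**Ties cannot be freed in Thm. 1.** Let numerical $Y$ be increasing and concave in $X\in\{0,1,2\}$. The events $\{Y_0\ge0\}$ and $\{Y_1\le0<Y_2\}$ are disjoint, because concavity excludes $Y_0=Y_1<Y_2$. Their union has indicator

$$1\{Y_0\ge0\}+1\{Y_1\le0\}-1\{Y_2\le0\}.$$

This remains an indicator on all strictly increasing types, as Thm. 1 requires. It equals $2$ at the weakly increasing type $(0,0,1)$.
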